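# Absolute influence from relative data: identifiability, methods, and risk bounds for compositional time series in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional time series records how the activity of each node in a network is divided among categories, but not how much activity there is. Such data are usually thought to reveal only *relative* influence, measured against a baseline category. This paper shows that they can determine the *absolute* network, provided the unobserved volumes take part in the dynamics. For a log-linear autoregression with $M$ nodes, $K\ge3$ categories and non-Gaussian category-specific shocks, we find the identified set exactly. The network is identifiable if and only if every change of volumes eventually alters some composition. With Gaussian shocks it is never identifiable. For skewed shocks, and under explicit non-degeneracy conditions, we give a linear programming estimator with squared error of order $s\log(MK)/T$, where $s$ is the number of non-zero entries and $T$ is the length of the series. This rate is minimax optimal even when the volumes are observed. Finally, for Lotka–Volterra dynamics satisfying a generic rank condition, three consecutive compositions identify the network up to the units of volume, even with Gaussian shocks.

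## 1 Introduction

Many interacting systems are observed only through shares. A topic model reports how the output of a news source is split among subjects. Sequencing reports the fraction of a microbial community that belongs to each species. The scientific question, however, usually concerns amounts. If the share of finance articles rises after a rival publishes on finance, the rival may have stimulated finance coverage, or it may have suppressed everything else.

Zheng, Raskutti, Willett and Mark (2020) meet this difficulty in their study of context-dependent networks. For events with mixed membership they estimate a relative network at rate $s\log M/T$. They point out that it does not determine the absolute network, and they advise choosing a baseline category that is believed to receive little influence. The same obstacle is well known in microbial ecology (Fisher and Mehta, 2014; Cao et al., 2017; Joseph et al., 2020).

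When only shares drive the future, as in the model of Zheng et al., the obstacle cannot be removed. Adding the same influence to every category of a node then changes nothing that is observed. If amounts drive the future, the volume of each node is a hidden state variable. This seems to make matters worse, since there are now $M$ hidden confounders. We show that it is what makes the absolute network recoverable. Two standard models are considered:

(i) **Log-linear model.** Log-amounts follow a vector autoregression. In ecology this is the Gompertz community model (Ives et al., 2003).

(ii) **Lotka–Volterra model.** Log-amounts respond linearly to amounts. This includes the stochastic generalized Lotka–Volterra model, and the logistic-normal model of Zheng et al. with each sender weighted by its volume.

**High-dimensional setting.** The series may be as short as a power of $\log(MK)$. Our constants do not depend on $M$ or $K$. The results therefore cover both a large network of small compositions and a single composition with many parts.

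### 1.1 Contributions

- For the log-linear model we determine all absolute networks compatible with the law of the compositions (Theorem 1). No sparsity or genericity is assumed.
- We construct a polynomial-time estimator of the absolute network with entrywise error $O(\sqrt{\log(MK)/T})$ (Theorem 2). It tolerates periods without events, shocks to the volumes, Gaussian measurement error and hidden Gaussian drivers.
- We show that observing the volumes would not improve this rate, and that without our separation condition no estimator can beat $T^{-1/4}$ (Theorem 3).
- We prove global identifiability of the stochastic Lotka–Volterra model from compositions, with unknown noise covariance (Theorem 4). We do not obtain a rate for this model.

### 1.2 Related Work

Classical compositional time series methods fit autoregressions to log-ratios (Aitchison, 1982; Brunsdon and Smith, 1998; Kynčlová et al., 2015). Network methods such as those of Zheng et al. (2020), Joseph et al. (2020) and Chen et al. (2026) also work in these coordinates. For independent samples, Friedman and Alm (2012) and Cao, Lin and Li (2019) approximate the covariance of log-amounts when it is sparse and the number of parts is large. Our identification is exact and needs only three parts.

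For Lotka–Volterra dynamics, Li et al. (2019) estimate the total biomass by an EM-type algorithm. Remien et al. (2021) study local identifiability of the deterministic equations for small communities. We know of no earlier finite-sample guarantee for recovering an absolute dynamic network from compositions.

The closest theoretical work is that of Geiger et al. (2015). They use non-Gaussianity to identify, generically, the observed block of an autoregression with hidden components. Tank et al. (2019) treat subsampled series in a similar way. In our problem no coordinate is observed, the whole matrix is required, and the number of hidden variables grows with the network. Rates for fully observed sparse autoregressions are given by Basu and Michailidis (2015) and Han et al. (2015).

Section 2 describes the models and the estimator. Section 3 states the guarantees and Section 4 proves them.

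## 2 Problem Formulation and Estimators

Put $n=MK$, with $K\ge3$ throughout. Coordinates of $\mathbb R^n$ are indexed by pairs $i=(m,k)$. Two distinct coordinates of the same node are called *siblings*.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. For a vector, $\|\cdot\|_{(r)}$ is the sum of the $r$ largest absolute entries. For a random scalar $F$ and random vectors $U,V$, the matrix of third cumulants is
$$\operatorname{cum}(F,U,V)=\mathbb E\big[(F-\mathbb EF)(U-\mathbb EU)(V-\mathbb EV)^\top\big].$$

Let $W^t_{mk}$ be the log-amount of category $k$ at node $m$ and time $t$. The volume and the composition of the node are
$$S^t_m=\sum_k e^{W^t_{mk}},\qquad Z^t_{mk}=e^{W^t_{mk}}/S^t_m .$$
For $0\le t\le T$ we observe $X^t_m=Z^t_m$ with probability $q_m>0$, and $X^t_m=0$ otherwise. These choices are independent of each other and of $W$.

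Define the $n\times n$ matrix $P$ by $(Pw)_{mk}=w_{mk}-w_{mK}$. The log-ratios $Y^t=PW^t$ are equivalent to $Z^t$, and the law of $X$ determines the law of $Y$. The kernel of $P$ is the *volume space*
$$\mathcal V=\{w\in\mathbb R^n:\ w\text{ is constant within each node}\}.$$
Since $w-Pw\in\mathcal V$ for every $w$,
$$u^\top P=u^\top\qquad\text{whenever }u\perp\mathcal V. \tag{1}$$

### 2.1 Log-linear Model

Let $A$ be *stable*, meaning that its spectral radius is below one. Let $W$ be the stationary solution of
$$W^{t+1}=\nu+AW^t+\eta^{t+1}+v^{t+1}+g^{t+1}. \tag{2}$$
The entry $A_{ij}$ is the absolute influence of $j$ on $i$. The three noise sequences are independent of each other, centered and square integrable. Their laws are unknown.

- The *category shocks* $\eta^t$ are i.i.d. over time and have independent coordinates. We write $\kappa_i=\mathbb E(\eta_i^t)^3$.
- The *volume shocks* $v^t\in\mathcal V$ are i.i.d. over time and may be dependent across nodes.
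- The *background* $g^t$ is a stationary Gaussian process. It may be correlated across categories, nodes and times.

The background represents common drivers such as a news cycle. It also covers independent Gaussian measurement error $e^t$, since $W^t+e^t$ satisfies (2) with background $g^{t+1}+e^{t+1}-Ae^t$.

We write
$$H_l=PA^l,\qquad l\ge0 .$$
Column $i$ of $H_l$ is the response of the log-ratios, after $l$ steps, to a unit shock at $i$.

### 2.2 Lotka–Volterra Model

For a known $\theta\in\mathbb R$, let
$$W^{t+1}=\nu+\theta W^t+Ae^{W^t}+g^{t+1},\qquad g^t\overset{\text{i.i.d.}}{\sim}N(0,\Omega),\quad\Omega\succ0, \tag{3}$$
where the exponential acts on each coordinate. The initial state is independent of the noise, has an everywhere positive density, and satisfies $\mathbb E\|W^0\|_2^2+\mathbb E\|e^{W^0}\|_2^2<\infty$. Its law is unknown, as are $\nu$ and $\Omega$.

Let $A_m$ be the $n\times K$ block of columns belonging to node $m$. Then $Ae^{W^t}=\sum_mS^t_mA_mZ^t_m$. The case $\theta=0$ is thus a volume-weighted logistic-normal model. The case $\theta=1$, $M=1$ is the discrete-time generalized Lotka–Volterra model.

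### 2.3 An Estimator for the Log-linear Model

Suppose that a linear combination $F$ of log-ratios contains no shock from before time $0$. Since $Y^0$ contains no shock from after time $0$, a third cumulant involving both $F$ and $Y^0$ isolates the shocks of that single period. It can then trace the effect of one shock, as an experiment would. We find such an $F$ by linear programming.

Fix a horizon $L\ge1$. For $\psi=(\psi_{-1},\dots,\psi_L)\in(\mathbb R^n)^{L+2}$ and $0\le a,l\le L+1$, put
$$F_\psi=\sum_{b=-1}^L\psi_b^\top Y^b,\qquad G_{a,l}(\psi)=\operatorname{cum}(F_\psi,Y^{-a},Y^{l-a}).$$
The estimator has tuning parameters $\lambda,\tau,\tau'$ and an integer $r\le n$.

**Step 1: cumulants.** Consider each product of at most three log-ratios in a window of $2L+3$ periods. Estimate its mean by averaging over the shifts of the window in which all its factors are observed. Plugging in these means gives estimates $\widehat G_{a,l}(\psi)$, which are linear in $\psi$.

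**Step 2: responses.** For each coordinate $i$, minimize $\|\psi\|_1$ over siblings $j$ of $i$, filters $\psi$ and vectors $d\in\mathbb R^n$, subject to
$$
\begin{aligned}
&\|\widehat G_{a,l}(\psi)\|_{\max}\le\lambda\qquad(1\le a\le L+1,\ 0\le l\le L),\\
&\|\widehat G_{0,0}(\psi)-P\operatorname{diag}(d)P^\top\|_{\max}\le\lambda,\qquad d_i=1,\quad d_j=0 .
\end{aligned}\tag{4}
$$
At the minimizer, take $\widehat G_{0,l}(\psi)^\top(e_i-e_j)$ as column $i$ of $\widehat H_l$, for $0\le l\le L+1$. Then set to zero all entries of absolute value at most $\tau/2$.

**Step 3: network.** Let column $i$ of $\widetilde A$ minimize, over $x\in\mathbb R^n$,
$$\max_{0\le l\le L}\|\widehat H_lx-\widehat H_{l+1}e_i\|_\infty+\tau\|x\|_{(r)}. \tag{5}$$
Obtain $\widehat A$ by setting to zero the entries of $\widetilde A$ of absolute value at most $\tau'$.

If an average is empty or (4) is infeasible, return $\widehat A=0$. The procedure solves $nK$ linear programs, each with $O(Ln)$ variables and $O(L^2n^2)$ constraints.

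### 2.4 Connection to Prior Work

**Connection to non-Gaussian identification.** Third moments have served as instruments for unobserved regressors since Geary (1942). Separating three independent errors through their differences goes back to Grubbs (1948). The proof of Theorem 1 removes the autoregressive part and then applies a theorem of Kagan, Linnik and Rao (1973), a strategy also used by Geiger et al. (2015).

**Connection to system identification.** Step 3 is a regularized form of the realization argument of Ho and Kalman (1966). Program (4) has the form of a Dantzig selector (Candès and Tao, 2007). The main new point is that *every* bounded solution of (4) cancels the hidden past, up to the sampling error. The filter need not be unique or sparse, and no restricted eigenvalue condition is imposed.

## 3 Theoretical Guarantees

### 3.1 Identifiability in the Log-linear Model

Let
$$\mathcal U=\bigcap_{l\ge0}\ker H_l\subseteq\mathcal V$$
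be the space of volume changes that never affect any composition.

**Theorem 1.** *Consider the models (2) with $v^t=0$.*

*(a) Suppose that no $\eta_i^t$ is Gaussian or constant. A stable matrix $A'$ yields the same law of $X$, for some choice of the other parameters, if and only if all columns of $A'-A$ lie in $\mathcal U$. In particular, $A$ is identifiable if and only if $\mathcal U=\{0\}$.*

*(b) Suppose that $\eta^t=0$. Then $UAU^{-1}$ yields the same law of $X$ for every invertible $U$ with $PU=P$, and $A$ is never identifiable.*

Section 4.1 contains the proof. Gaussian volume shocks are allowed here, as part of $g^t$. For a single composition, $\mathcal U=\{0\}$ says simply that the row sums of $A$ are not all equal. Three categories are needed in general: when $K=2$, the map $(w_1,w_2)\mapsto(-w_2,-w_1)$ preserves both the log-ratio and the independence of the shocks.

The theorem bears on the choice of a distribution for mixed-membership marks. Gumbel shocks give Gumbel-softmax compositions, and log-gamma shocks give scaled Dirichlet compositions. Both fall under (a). The logistic-normal family falls under (b).

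### 3.2 Risk Bounds in the Log-linear Model

Let $r$ bound the number of non-zero entries in each row of $H_0,\dots,H_L$. The choice $r=n$ is always valid. If each row of $A$ has at most $\rho\ge1$ non-zero entries, so is $r=\min\{n,2\rho^L\}$. We use the following conditions, with constants $R\ge1$ and $\gamma,\kappa>0$.

**(A1) Boundedness.** For all $i$, $m$ and $p\ge1$,
$$\sum_{l\ge0}(l+1)\|A^l\|_\infty\le R,\quad \|Ae_i\|_{(r)}\le R,\quad\|\nu\|_\infty\le R,\quad \|\eta_i^t+v_i^t\|_{L^p}\le Rp,\quad q_m\ge \frac1R .$$
Also $g^t=\sum_{l\ge0}\Psi_l\xi^{t-l}$ for i.i.d. standard normal vectors $\xi^t$, where $\sum_l(l+1)\max_i\|\Psi_l^\top e_i\|_2\le R$.

**(A2) Skewness.** $|\kappa_i|\ge\kappa$ for all $i$.

**(A3) Visibility.** $\max_{0\le l\le L}\|H_lw\|_\infty\ge\gamma\|w\|_\infty$ for all $w$.

**(A4) Separation.** Each $i$ has a sibling $j$ such that $e_i$ is at $\ell_\infty$ distance at least $\gamma$ from $A\mathcal V+\mathbb Re_j$.

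**(A5) Volume shocks.** At least one of the following holds:

- (i) $\sum_i|\mathbb E\,v^t_iv^t_jv^t_k|\le R$ for all $j,k$;
- (ii) $L=1$, and (A4) holds with $\mathcal V+A\mathcal V$ in place of $A\mathcal V$.

Condition (A3) is a quantitative form of $\mathcal U=\{0\}$. Condition (A4) says that an earlier change of volumes cannot imitate a shock to one category. The column bound in (A1) allows hubs of any out-degree when in-degrees are bounded. Under (A5)(ii), the dependence among volume shocks is unrestricted.

**Theorem 2.** *Assume (2) and (A1)–(A5). There are constants $C,C_1,C_2,C_3$, depending only on $(R,L,\gamma,\kappa)$, with the following property. If $T\ge C\log^7n$ and $(\lambda,\tau,\tau')=(C_1,C_2,C_3)\sqrt{\log n/T}$, then with probability at least $1-n^{-2}$,*
$$\|\widehat A-A\|_{\max}\le C\sqrt{\frac{\log n}{T}},\qquad \operatorname{supp}\widehat A\subseteq\operatorname{supp}A,\qquad \|\widehat A-A\|_F^2\le C\,\frac{s\log n}{T},$$
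*where $s$ is the number of non-zero entries of $A$.*

This is proved in Section 4.2. Every influence larger than $C\sqrt{\log n/T}$ in absolute value is recovered with its correct sign. For fixed $K$, the Frobenius bound has the order that Zheng et al. obtain for the relative network in a model with no hidden state.

Conditions (A3) and (A4) are generic. They hold with $L=1$ and some $\gamma>0$ whenever $PA$ is injective on $\mathcal V$ and $A\mathcal V+\mathbb Re_i+\mathbb Re_j$ has dimension $M+2$ for all siblings $i,j$. The diagonal matrix $A_0$ of Lemma 4.5 meets these rank conditions. Hence so does almost every matrix on any support that contains the diagonal. The same lemma gives a class on which $\gamma$ is independent of the dimension.

### 3.3 Lower Bounds

**Theorem 3.** *Fix $L=1$, $R\ge400$, $\gamma\le1/18$ and $\kappa\le2$. There is an absolute constant $c>0$ such that the following hold.*

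*(a) Let $n\ge10^4$, $1\le\rho\le\sqrt n$, $s=n(\rho+1)$ and $T\ge\rho^2\log n$. For every estimator, even one that observes $W^0,\dots,W^T$, there is a model satisfying (A1)–(A5), with at most $s$ non-zero entries, for which*
$$\mathbb E\|\widehat A-A\|_F^2\ge c\,\frac{s\log n}{T}.$$

*(b) Let $M=1$ and $K=3$. For every estimator based on $X^0,\dots,X^T$, there is a model satisfying (A1), (A2), (A3) and (A5)(i) for which*
$$\mathbb P\big(\|\widehat A-A\|_{\max}\ge cT^{-1/4}\big)\ge1/3 .$$

See Section 4.3 for the proof. By (a), losing all $M$ volumes costs only a constant factor. By (b), condition (A4) cannot be omitted from Theorem 2.

### 3.4 Identifiability in the Lotka–Volterra Model

Put $B_m=PA_m$. We need one rank condition.

**(LV)** For every $m$ there are compositions $x_1,\dots,x_M,x_m'$ such that the $M+1$ vectors $B_1x_1,\dots,B_Mx_M,B_mx_m'$ are linearly independent.

For $M=1$ this says that $PA$ has rank at least two. It holds for every invertible diagonal $A$, and so for almost every $A$ on any support that contains the diagonal.

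**Theorem 4.** *Suppose that two models of the form (3), with networks $A$ and $A'$, yield the same law of $(X^0,X^1,X^2)$. If $A$ satisfies (LV), then $A'_m=\alpha_mA_m$ for some $\alpha_1,\dots,\alpha_M>0$.*

We prove this in Section 4.4. The factors $\alpha_m$ are unavoidable, since they amount to a change in the unit of volume at each node. They affect neither the support nor the signs of the network.

## 4 Proofs

Lemma 4.1 is quoted from the literature. The other lemmas are proved in Appendix A.

### 4.1 Proof of Theorem 1

**Lemma 4.1** (Kagan, Linnik and Rao, 1973, Chapter 10; see also Eriksson and Koivunen, 2004). *Let $\zeta$ and $\zeta'$ be finite random vectors, each with independent coordinates. Suppose that $B\zeta$ and $B'\zeta'$ have the same law up to a translation. If a non-zero column of $B$ is proportional to no column of $B'$, then the corresponding coordinate of $\zeta$ is Gaussian or constant.*

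The usual statement assumes that the columns within each matrix are pairwise non-proportional. The version above follows by merging proportional columns and applying Cramér's decomposition theorem.

**Part (a).** Suppose that $A'$ yields the same law. Put $\chi(z)=\det(I-zA)\det(I-zA')$ and
$$\Phi(z)=\chi(z)P(I-zA)^{-1},\qquad\Phi'(z)=\chi(z)P(I-zA')^{-1}.$$
These are matrix polynomials of degree at most $D=2n$, with constant terms $\Phi_0=\Phi_0'=P$.

Apply the scalar lag filter $\chi$ to $Y$. The result is $\sum_{l=0}^D\Phi_l\eta^{t-l}$ plus an independent Gaussian process. Stack its values for $-D\le t\le D$, and add an independent standard normal vector. Do the same in the second model. We obtain two representations of one law, each with finitely many independent sources.

Fix $i$. The column of the source $\eta^0_i$ vanishes at negative times and equals $\Phi_te_i$ at times $0\le t\le D$. The Gaussian part of the second representation has full rank. We may therefore factor its covariance so that none of its columns is proportional to this one. By Lemma 4.1, the column of $\eta_i^0$ is proportional to the column of some source $\eta_j'^{\,u}$.

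If $u<-D$, the latter column vanishes at time $0$, which is impossible because $Pe_i\ne0$. So $u\ge-D$, and its first non-zero block is $Pe_j$, at time $u$. It follows that $u=0$ and that $Pe_j$ is proportional to $Pe_i$. Since $K\ge3$, no non-zero vector of $\mathcal V$ is supported on two coordinates. Thus $j=i$, and the constant of proportionality is one.

Hence $\Phi=\Phi'$, so $PA^l=PA'^{\,l}$ for all $l$. Therefore
$$H_l(A'-A)=PA'^{\,l+1}-PA^{l+1}=0\qquad(l\ge0),$$
and the columns of $A'-A$ lie in $\mathcal U$.

Conversely, if they do, induction gives $PA'^{\,l}=PA^l$ for all $l$. With the same intercept and shocks, the two models then produce the same process $Y$. If $\mathcal U\neq\{0\}$, such an $A'\ne A$ exists, because small perturbations of $A$ are stable.

**Part (b).** The process $UW$ has the same log-ratios as $W$. It satisfies (2) with network $UAU^{-1}$ and background $Ug$.

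Suppose that $UAU^{-1}=A$ for all such $U$. Taking $U=I+hy^\top$ with $h\in\mathcal V$ and $y$ small gives $Ahy^\top=hy^\top A$. This forces $A$ to be a multiple of the identity. In that case $\mathcal U=\mathcal V$, and the converse argument of part (a) shows that $A$ is still not identifiable. ∎

### 4.2 Proof of Theorem 2

Constants depend only on $(R,L,\gamma,\kappa)$. We write $O(\lambda)$ for any array whose entries are bounded by $C\lambda$. We repeatedly use
$$\|BQB'^\top\|_{\max}\le\|B\|_\infty\|Q\|_{\max}\|B'\|_\infty,\qquad\|B^\top x\|_1\le\|B\|_\infty\|x\|_1 .$$

**Lemma 4.2 (Deviation bound).** *If $T\ge C\log^7n$, then with probability at least $1-n^{-2}$, for all $\psi$ and all $0\le a,l\le L+1$,*
$$\|\widehat G_{a,l}(\psi)-G_{a,l}(\psi)\|_{\max}\le\varepsilon\|\psi\|_1,\qquad\varepsilon=C_0\sqrt{\log n/T}.$$

**Lemma 4.3 (Dual certificates).** *There are matrices $J_0,\dots,J_L$ with*
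$$\sum_{l=0}^LJ_lH_l=I,\qquad\|[J_0\ \cdots\ J_L]\|_\infty\le1/\gamma .$$
*For every coordinate $p$ there are a sibling $p'$ and a vector $f^{(p)}$ with*
$$f^{(p)}_p=1,\qquad f^{(p)}_{p'}=0,\qquad A^\top f^{(p)}\perp\mathcal V,\qquad\|f^{(p)}\|_1\le1/\gamma .$$
*Under (A5)(ii) one may also take $f^{(p)}\perp\mathcal V$.*

For $x\in\mathbb R^n$ define the symmetric matrices
$$\mathcal T(x)=\operatorname{cum}(x^\top W^0,W^0,W^0),\qquad \mathcal D(x)=\operatorname{diag}(\kappa_px_p),\qquad\mathcal K(x)=\operatorname{cum}(x^\top v^0,v^0,v^0).$$
Note that $P\mathcal K(x)=0$. To a filter $\psi$ we attach
$$f=\sum_{l=0}^LH_l^\top\psi_l,\qquad \delta=A^\top f+P^\top\psi_{-1},\qquad \delta_a=(A^\top)^{a-1}\delta,\qquad Q_a=\mathcal T(\delta_a).$$
Here $f$ is the loading of $F_\psi$ on the shocks at time $0$, and $\delta$ is its loading on $W^{-1}$.

**Lemma 4.4 (Cumulant identities).** *For $a\ge1$ and $l\ge0$,*
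$$G_{a,l}(\psi)=PQ_aH_l^\top, \tag{6}$$
$$G_{0,l}(\psi)=P\{\mathcal D(f)+AQ_1A^\top\}H_l^\top, \tag{7}$$
$$Q_a=\mathcal D(\delta_a)+\mathcal K(\delta_a)+AQ_{a+1}A^\top. \tag{8}$$

We work on the event of Lemma 4.2. Set $\Lambda=(R+1/\gamma)/(\gamma\kappa)$ and $\lambda=\Lambda\varepsilon$, and fix a coordinate $i$.

**Feasibility.** Take
$$\psi_l=J_l^\top f^{(i)}/\kappa_i\quad(0\le l\le L),\qquad\psi_{-1}=-A^\top f^{(i)}/\kappa_i .$$
Then $\|\psi\|_1\le\Lambda$ and $f=f^{(i)}/\kappa_i$. By (1), $P^\top\psi_{-1}=\psi_{-1}$, so $\delta=0$ and every $Q_a$ vanishes. By (6), (7) and Lemma 4.2, this filter satisfies (4) with $j=i'$ and $d_p=\kappa_pf_p$.

From now on $(j,\psi,d)$ denotes the minimizer, and $f,\delta_a,Q_a$ are attached to it. We have $\|\psi\|_1\le\Lambda$. Hence (4) holds with $G$ in place of $\widehat G$ and $2\lambda$ in place of $\lambda$. Multiplying (6) on the right by $J_l^\top$ and summing over $l$ gives
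$$PQ_a=O(\lambda)\qquad(1\le a\le L+1). \tag{9}$$
With $z_p=\kappa_pf_p-d_p$, identity (7) gives
$$P\{\operatorname{diag}(z)+AQ_1A^\top\}P^\top=O(\lambda). \tag{10}$$

**The filter cancels the hidden past.** We claim that
$$Q_1=O(\lambda). \tag{11}$$
This is not immediate from (9), which says nothing about the part of $Q_1$ lying in $\mathcal V\otimes\mathcal V$.

For a coordinate $p$, put $u_p=e_p-e_{p'}$. Both $u_p$ and $A^\top f^{(p)}$ are orthogonal to $\mathcal V$ and have bounded $\ell_1$ norm. By (1), (9) and the symmetry of $Q_a$,
$$u_p^\top Q_a=O(\lambda),\qquad Q_aA^\top f^{(p)}=O(\lambda)\qquad(1\le a\le L+1). \tag{12}$$
Moreover, $u_p^\top\operatorname{diag}(y)f^{(p)}=y_p$ for every vector $y$.

*Suppose that (A5)(i) holds.* For $a\le L$, multiply (8) by $u_p^\top$ on the left and by $f^{(p)}$ on the right. The term $\mathcal K(\delta_a)$ disappears, and the two terms containing $Q$ are $O(\lambda)$ by (12). Thus $\kappa_p(\delta_a)_p=O(\lambda)$ for every $p$.

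So $\mathcal D(\delta_a)=O(\lambda)$. By (A2), $\delta_a=O(\lambda)$, and then (A5)(i) gives $\mathcal K(\delta_a)=O(\lambda)$. Identity (8) becomes $Q_a=AQ_{a+1}A^\top+O(\lambda)$, and iterating it yields
$$Q_{L+1-b}=A^bQ_{L+1}(A^b)^\top+O(\lambda)\qquad(0\le b\le L). \tag{13}$$
Multiply (13) by $P$ on the left and by $(A^{L-b})^\top$ on the right. By (9),
$$H_bQ_{L+1}(A^L)^\top=O(\lambda)\qquad(0\le b\le L).$$
Multiplying by $J_b$ and summing gives $Q_{L+1}(A^L)^\top=O(\lambda)$. Now (13) with $b=L$ proves (11).

*Suppose instead that (A5)(ii) holds.* Then $f^{(p)}\perp\mathcal V$. Multiply (10) by $u_p^\top$ on the left and by $f^{(p)}$ on the right. By (1) and (12), $z_p=O(\lambda)$ for every $p$. So (10) gives $H_1Q_1H_1^\top=O(\lambda)$. Together with (9), this shows that $H_aQ_1H_b^\top=O(\lambda)$ for all $a,b\in\{0,1\}$. Since $Q_1=\sum_{a,b}J_aH_aQ_1H_b^\top J_b^\top$, we again obtain (11).

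**Error in the responses.** By (10) and (11), $P\operatorname{diag}(z)P^\top=O(\lambda)$. Every $p$ has two distinct siblings $p',p''$, and by (1),
$$z_p=(e_p-e_{p'})^\top P\operatorname{diag}(z)P^\top(e_p-e_{p''})=O(\lambda).$$
In particular, $\kappa_if_i=1+O(\lambda)$ and $\kappa_jf_j=O(\lambda)$. By (7), (11) and Lemma 4.2, for $0\le l\le L+1$,
$$\widehat G_{0,l}(\psi)^\top(e_i-e_j)=\kappa_if_iH_le_i-\kappa_jf_jH_le_j+O(\lambda)=H_le_i+O(\lambda).$$
Choose $C_2$ so that this error is at most $\tau/2$. After thresholding, $\|\widehat H_l-H_l\|_{\max}\le\tau$ and $\operatorname{supp}\widehat H_l\subseteq\operatorname{supp}H_l$. Consequently, for all $x$ and all $l\le L$,
$$\|(\widehat H_l-H_l)x\|_\infty\le\tau\|x\|_{(r)}. \tag{14}$$

**Error in the network.** Since $H_lAe_i=H_{l+1}e_i$, the objective (5) is at most $\tau(1+2R)$ at $x=Ae_i$. The same bound holds at the minimizer $\tilde x$. By (14), for every $l\le L$,
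$$\|H_l(\tilde x-Ae_i)\|_\infty\le\|\widehat H_l\tilde x-\widehat H_{l+1}e_i\|_\infty+\tau\|\tilde x\|_{(r)}+\tau\le2\tau(1+R).$$
Condition (A3) gives $\|\widetilde A-A\|_{\max}\le\tau'$ with $\tau'=2\tau(1+R)/\gamma$. Thresholding at $\tau'$ removes every entry outside $\operatorname{supp}A$ and leaves an error of at most $2\tau'$ in the others. All three conclusions follow. ∎

### 4.3 Proof of Theorem 3

Take $\nu=0$, $q_m=1$ and $g^t$ i.i.d. $N(0,I)$. Let each $\eta_i^t$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\kappa_i=2$. We use the following consequence of the convexity of the Kullback–Leibler divergence. If $g\sim N(0,I)$ is independent of $(U,U')$, then
$$\mathrm{KL}(U+g\,\|\,U'+g)\le\tfrac12\mathbb E\|U-U'\|_2^2. \tag{15}$$

**Lemma 4.5.** *Let $A_0$ be diagonal, with entries $(1/4,1/2,\dots,1/2)$ in each node. If $\|\Delta\|_\infty\le1/16$, then $A_0+\Delta$ satisfies (A3) and (A4) with $L=1$ and $\gamma=1/18$.*

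**Part (a).** Let $v^t=0$, $b=\lfloor n/\rho\rfloor\ge100$ and $N=\rho^2b\ge s/4$. Consider the matrices $\Pi$ formed by a $\rho\times\rho$ array of $b\times b$ permutation matrices, padded with zeros to size $n\times n$.

There are $(b!)^{\rho^2}\ge(b/e)^N$ such matrices, each with $N$ ones. At most $2^Nb^{N/2}$ of them share more than half of their ones with a given one. A greedy selection therefore gives a family with $\|\Pi-\Pi'\|_F^2\ge N$ for distinct members, and with log-cardinality at least
$$N\log\frac{\sqrt b}{2e}\ge c_1N\log n .$$

Put $A=A_0+\beta\Pi$ with $\beta^2=c_2\log n/T$. For small $c_2$, the row and column sums of $\beta\Pi$ are at most $1/16$. Then (A1)–(A5) hold by Lemma 4.5, and the operator norm of $A$ is at most $9/16$.

Compare the laws of $(W^0,\dots,W^T)$ under $A$ and under $A_0$. By (15), the initial state contributes at most
$$\tfrac32\sum_{l\ge1}\|A^l-A_0^l\|_F^2\le C\beta^2N$$
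to the divergence. Each transition contributes at most $\frac12\beta^2\mathbb E\|\Pi W^t\|_2^2\le C\beta^2N$. The total is at most $Cc_2N\log n$. For small $c_2$, Fano's inequality shows that the risk is at least a constant multiple of $\beta^2N$.

**Part (b).** Let $d>0$ be small, and put
$$A=\tfrac14(e_1+2d\mathbf 1)e_2^\top,\qquad U=I+d\mathbf 1e_1^\top,\qquad A'=U^{-1}AU .$$
Let $\zeta^t$ be independent copies of $\eta_1^t$.

The first model has network $A$ and volume shocks $v^t=4\zeta^{t+1}\mathbf 1$. The second has network $A'$, no volume shocks, category shocks $\eta^t+\zeta^te_1$, and background $U^{-1}g^t$. Both satisfy (A1), (A2) and (A5)(i).

We have $PU=P$, $PA\mathbf 1=e_1/4$ and $PA'\mathbf 1=(1+d)e_1/4$. Both matrices have $\|\cdot\|_\infty\le1/2$. Writing $w=w_3\mathbf 1+Pw$ then gives (A3) with $\gamma=1/9$ for both. Also $P(A'-A)e_1=de_1/4$, so $\|A'-A\|_{\max}\ge d/8$.

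The log-ratios in the two models are those of $W^t-v^t$ and of $UW'^{\,t}$. Both processes are autoregressions with the *same* matrix $A$ and with i.i.d. innovations. Dropping the time index, the innovation of the second is
$$(\eta_1+\zeta)(e_1+d\mathbf 1)+\eta_2e_2+\eta_3e_3+g .$$
The innovation of the first is this vector plus $d\omega\mathbf 1$, where $\omega=\zeta-\eta_1$.

Given $(\eta_1+\zeta,\eta_2,\eta_3)$, the variable $\omega$ is bounded and symmetric. If $\omega'$ is a conditionally independent copy, the conditional $\chi^2$ divergence between the innovations is
$$\mathbb E\,e^{3d^2\omega\omega'}-1=\mathbb E\cosh(3d^2\omega\omega')-1\le Cd^4 .$$
By (15), the initial states contribute at most $Cd^2$. The Kullback–Leibler divergence between the observed laws is thus at most $C(Td^4+d^2)$. Take $d$ to be a small multiple of $T^{-1/4}$ and apply Le Cam's two-point bound. ∎

### 4.4 Proof of Theorem 4

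**Lemma 4.6.** *Let $\mu,\mu'$ be probability measures on $\mathbb R^n$ whose characteristic functions satisfy $\hat\mu(\xi)=\hat\mu'(\xi)e^{-\xi^\top D\xi/2}$ for a symmetric matrix $D$. Suppose that the support of $\mu$ contains no line, and that $\mu'$ is carried by a translate of a subspace $E'$. Then $\mu$ is also carried by a translate of $E'$, and $\operatorname{range}D\subseteq E'$.*

Put $B=PA$ and $B'=PA'$. For compositions $x=(x_1,\dots,x_M)$, let $[x]$ be the $n\times M$ block-diagonal matrix with blocks $x_m$, so that $e^{W^t}=[Z^t]S^t$. Let $E_x$ and $E'_x$ be the column spaces of $B[x]$ and $B'[x]$.

Linear independence is the non-vanishing of a polynomial. So the vectors in (LV) are independent for almost every $(x,x'_m)$. In particular, $\dim E_x=M$ for almost every $x$. We will use twice that
$$y\in E_x\ \text{ for almost every }x\quad\Longrightarrow\quad y=0. \tag{16}$$
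Indeed, expand $y$ in the columns of $B[x]$, and expand it again with $x_m$ replaced by $x_m'$. By (LV), the coefficient of $B_mx_m$ must vanish. This holds for every $m$.

**The noise in the log-ratios.** We have
$$Y^{t+1}-\theta Y^t=P\nu+B[Z^t]S^t+Pg^{t+1}. \tag{17}$$
Let $\mu_x$ be the law of $P\nu+B[x]S^0$ given $Z^0=x$, and define $\mu_x'$ likewise. For almost every $x$, the conditional density of $S^0$ is positive on $(0,\infty)^M$. The support of $\mu_x$ is then the cone with vertex $P\nu$ and linearly independent generators $B_mx_m$. This cone contains no line.

By (17), Lemma 4.6 applies with $D=P(\Omega'-\Omega)P^\top$. It gives $E_x\subseteq E_x'$, and equality follows because $\dim E_x'\le M$. It also gives $\operatorname{range}D\subseteq E_x$. By (16), $D=0$. Hence $\mu_x=\mu_x'$ for almost every $x$.

**The relative network.** The two cones coincide. So $P\nu=P\nu'$, and there is a permutation $\sigma$ such that $B'_{\sigma(m)}x_{\sigma(m)}$ is a positive multiple of $B_mx_m$ for every $m$.

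One permutation occurs on a set of positive measure. Linear dependence of these two vectors is expressed by polynomials that are homogeneous in each block of $x$, so it then holds for all $x\in\mathbb R^n$. Since $B_m$ has rank at least two and $B'_{\sigma(m)}\ne0$, this forces $\sigma(m)=m$.

If $B_my$ and $B_my'$ are independent, then comparing $y$, $y'$ and $y+y'$ shows that the proportionality factors at $y$ and $y'$ agree. Therefore $B'_m=\alpha_mB_m$, with $\alpha_m>0$.

Add $\log\alpha_m$ to all coordinates of node $m$ in the second model. This preserves the form (3), the compositions and $P\nu'$, and it replaces $A'_m$ by $A'_m/\alpha_m$. We may thus assume that $B'=B$, and it remains to show that $A'=A$.

**The absolute network.** Condition (17) on $Z^0,\dots,Z^t$, for $t=0$ and for $t=1$. The Gaussian term has the same law in both models, so its characteristic function can be divided out. The matrix $B[Z^t]$ is injective almost surely. Hence the two models give the same law to $W^0$, and the same law to $(Z^0,W^1)$.

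Let $\Gamma_x=\operatorname{Cov}(S^0\mid Z^0=x)$, which is positive definite. By (3),
$$\operatorname{Cov}(W^1,Y^1\mid Z^0=x)=\big\{\theta\operatorname{Cov}(W^0,S^0\mid Z^0=x)+A[x]\Gamma_x\big\}(B[x])^\top+\Omega P^\top .$$
Subtracting the same identity for the second model gives
$$(A-A')[x]\,\Gamma_x\,(B[x])^\top=(\Omega'-\Omega)P^\top .$$
The rows of the right side lie in $E_x$ for almost every $x$, so they vanish by (16). Since $\Gamma_x(B[x])^\top$ has full row rank, $(A-A')[x]=0$ for almost every $x$. Thus $A=A'$. ∎

## 5 Conclusion

Compositions can determine absolute influence when volumes feed back into the dynamics. In the log-linear model, non-Gaussian shocks identify the network exactly when no change of volumes stays invisible forever. Under quantitative non-degeneracy conditions, linear programming recovers it at the rate available with absolute measurements. In the Lotka–Volterra model, nonlinearity takes the place of non-Gaussianity.

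The results are theoretical, and we have not tested the estimator on data. Its constants grow as skewness or visibility weakens, so long series may be needed in practice. Risk bounds for the Lotka–Volterra model remain open, as does the case in which event probabilities depend on the hidden volumes.

## Appendix A. Proof of Lemmas

### A.1 Proof of Lemmas in Section 4.2

**Proof of Lemma 4.2.** We approximate by finitely dependent sequences, in the manner of Wu (2005). Write
$$W^t=\mathbb EW^t+\sum_{l\ge0}\Big\{A^l(\eta^{t-l}+v^{t-l})+\sum_{k=0}^lA^k\Psi_{l-k}\,\xi^{t-l}\Big\}.$$
By (A1), $\|\mathbb EW^t\|_\infty\le R^2$. Each coordinate of the $l$-th term has $L^p$ norm at most $Cp\alpha_l$, where
$$\alpha_l=\|A^l\|_\infty+\sum_{k\le l}\|A^k\|_\infty\max_i\|\Psi_{l-k}^\top e_i\|_2,\qquad\sum_l(l+1)\alpha_l\le R+R^2 .$$

Let $w=2L+3$. Let $U_t$ be a fixed product of at most three log-ratios in the window ending at $t$, multiplied by the indicator that all of them are observed. For $b\ge w$, define $U_t^{(b)}$ by setting $\eta^u,v^u,\xi^u$ to zero for $u<t-b$. Put
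$$D_t^{(w)}=U_t^{(w)},\qquad D_t^{(b)}=U_t^{(b)}-U_t^{(b-1)}\quad(b>w).$$
Then $U_t=\sum_{b\ge w}D_t^{(b)}$. Hölder's inequality gives $\|D_t^{(b)}\|_{L^p}\le Cp^3a_b$, with $a_w=1$ and $a_b=\sum_{k=0}^{w-1}\alpha_{b-k}$ for $b>w$. Note that $\sum_b(b+1)a_b\le C$.

The variable $D_t^{(b)}$ depends only on the shocks and observation indicators at times $t-b,\dots,t$. So this sequence splits into $b+1$ subsequences of independent variables. For independent centered $\zeta_k$ and $p\ge2$, the Rosenthal-type inequality of Pinelis (1994, Theorem 4.1) states that
$$\Big\|\sum_k\zeta_k\Big\|_{L^p}\le C\sqrt p\Big(\sum_k\mathbb E\zeta_k^2\Big)^{1/2}+Cp\,\big\|\max_k|\zeta_k|\big\|_{L^p}.$$
For at most $T$ variables, the last norm is at most $e\max_k\|\zeta_k\|_{L^{p+\log T}}$. Summing over the subsequences and over $b$, we find that for $T\ge p^7$,
$$\Big\|\sum_t(U_t-\mathbb EU_t)\Big\|_{L^p}\le C\big\{\sqrt{pT}+p(p+\log T)^3\big\}\le C\sqrt{pT}.$$
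The same bound holds for the indicator alone.

There are at most $Cn^3$ such sums. Take $p$ to be a large multiple of $\log n$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ all the corresponding averages are within $C\sqrt{\log n/T}$ of their means.

Each moment estimate in Step 1 is a ratio of two such averages. The mean of its denominator is at least $R^{-3}$, and the ratio of the two means is the true moment. Third cumulants are fixed polynomials in these bounded moments, so each is estimated to within $C_0\sqrt{\log n/T}$. Linearity in $\psi$ completes the proof. ∎

**Proof of Lemma 4.3.** By (A3), the functional $(H_0w,\dots,H_Lw)\mapsto w_p$ is well defined and has norm at most $1/\gamma$ with respect to $\ell_\infty$. By the Hahn–Banach theorem, it is represented by a vector of $\ell_1$ norm at most $1/\gamma$. Use this vector as row $p$ of $[J_0\ \cdots\ J_L]$.

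Let $p'$ be the sibling given by (A4). The same theorem gives a vector $f^{(p)}$ that is orthogonal to $A\mathcal V+\mathbb Re_{p'}$, with $f^{(p)}_p=1$ and $\|f^{(p)}\|_1\le1/\gamma$. Under (A5)(ii), use the subspace $\mathcal V+A\mathcal V+\mathbb Re_{p'}$ instead. ∎

**Proof of Lemma 4.4.** Third cumulants are additive over independent summands, and they vanish for Gaussian vectors. We may therefore delete $g$ and $\nu$ from (2). Put $\epsilon^t=\eta^t+v^t$. Then
$$\operatorname{cum}(x^\top\epsilon^0,\epsilon^0,\epsilon^0)=\mathcal D(x)+\mathcal K(x).$$
Identity (8) follows from $W^0=AW^{-1}+\epsilon^0$ and stationarity.

Next,
$$F_\psi=\delta^\top W^{-1}+f^\top\epsilon^0+(\text{a linear function of }\epsilon^1,\dots,\epsilon^L).$$
Shocks after time $-a$ do not enter $Y^{-a}$, so they contribute nothing to $G_{a,l}$. For $a\ge1$, deleting them leaves the triple
$$(\delta_a^\top W^{-a},\ PW^{-a},\ H_lW^{-a}).$$
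This proves (6). For $a=0$, deleting them leaves the sum of the independent triples
$$(f^\top\epsilon^0,\ P\epsilon^0,\ H_l\epsilon^0)\qquad\text{and}\qquad(\delta^\top W^{-1},\ PAW^{-1},\ H_lAW^{-1}).$$
Since $P\mathcal K(f)=0$, this proves (7). ∎

### A.2 Proof of the Lemma in Section 4.3

**Proof of Lemma 4.5.** Let $A=A_0+\Delta$, so that $\|A\|_\infty\le9/16$. For $h\in\mathcal V$,
$$\|PAh\|_\infty\ge\big(\tfrac14-\tfrac18\big)\|h\|_\infty=\tfrac18\|h\|_\infty .$$
Suppose that $\|Pw\|_\infty\le a$ and $\|PAw\|_\infty\le a$, and put $h=w-Pw$. Then $\|PAh\|_\infty\le a+9a/8$. Hence $\|h\|_\infty\le17a$ and $\|w\|_\infty\le18a$, which is (A3).

Now suppose that $\|e_i-te_j-Ah\|_\infty\le a$ for siblings $i,j$, a real number $t$ and some $h\in\mathcal V$. A node at which $|h|$ is largest has a coordinate outside $\{i,j\}$. That coordinate gives $(\frac14-\frac1{16})\|h\|_\infty\le a$. Coordinate $i$ then gives $1\le a+\frac9{16}\|h\|_\infty\le4a$. This proves (A4). ∎

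### A.3 Proof of the Lemma in Section 4.4

**Proof of Lemma 4.6.** Let $y\perp E'$. The linear form defined by $y$ equals a constant $c$ under $\mu'$. So for all $\xi\in\mathbb R^n$ and $t\in\mathbb R$,
$$\hat\mu(\xi+ty)=\hat\mu(\xi)\exp\big(\mathrm i ct-t\,y^\top D\xi-\tfrac12t^2y^\top Dy\big). \tag{18}$$
Characteristic functions are bounded, so $y^\top Dy\ge0$.

Suppose that $y^\top Dy>0$. Then $\mathbb R^n=\{\xi:y^\top D\xi=0\}\oplus\mathbb Ry$, and (18) shows that $\hat\mu$ factorizes along this decomposition. In suitable linear coordinates, $\mu$ is therefore a product measure with a non-degenerate Gaussian factor. Its support then contains a line, contrary to assumption.

Hence $y^\top Dy=0$. Taking $\xi=0$ in (18) shows that the linear form defined by $y$ is constant under $\mu$. For small $\xi$ we have $\hat\mu(\xi)\ne0$, and boundedness in $t$ forces $y^\top D\xi=0$. Thus $Dy=0$. Both conclusions follow, since $y\perp E'$ was arbitrary. ∎
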